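# Copositive lifts close the Semi-Lagrangian gap of bounded quadratic problems exponentially fast, and in the worst case no faster

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider non-convex quadratic minimization over a nonempty bounded set given by $m$ quadratic inequalities and by linear equations in $n$ nonnegative variables. Bomze identified the Semi-Lagrangian bound of this problem with a copositive relaxation, which in general leaves a gap. For every $d$ we give an equivalent formulation, independent of the objective, with $O((n+m)d+m\log(n+1))$ variables and one more constraint. Its Semi-Lagrangian bound dominates the original copositive bounds and tends to the optimal value exponentially in $d$, with an exponent depending on the constraints.

Our main result is a matching lower bound. For a product of $m$ parabolic segments, $m$ large, every completely positive lift of order $N$ with $k$ linear inequalities, chosen independently of the objective, leaves a gap of at least $m^{-C}\exp(-C(N+\log(k+1))/m)$ for some normalized objective. For this set and $\varepsilon\le m^{-C'}$, the least order giving gap $\varepsilon$ is therefore $\Theta(m\log(1/\varepsilon))$, even if $\varepsilon^{-cm}$ inequalities are allowed. Here $c,C,C'$ are absolute positive constants.

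**Key words:** Copositive matrices, quadratically constrained problem, Semi-Lagrangian duality, extended formulations, approximation hierarchies

## 1 Introduction and basic concepts

### 1.1 Motivation, new results and organization of the paper

The strength of a dual bound depends on which constraints are dualized. Bomze [7] kept the sign constraints in the ground set, and proved that the resulting Semi-Lagrangian bound is the dual of the natural completely positive relaxation. In the notation of Section 2, his main theorem reads

$$z^*_{LD,+}\le z^*_{\rm semi}=z^*_{CD}\le z^*_{CP}\le z^*_+ . \tag{1}$$

The last inequality may be strict. We ask how small this gap can be made by reformulating the constraints, without leaving the standard copositive cone, and which matrix order this takes.

Exact relaxations are known for special classes. These include mixed-binary linearly constrained problems under Burer's key condition [13], certain extended trust-region problems [8], convexifiable problems [15], and $0/1$ polytopes recognized by small circuits [20]. General bounded problems have exact formulations over generalized copositive cones [14]. They also have mixed-integer approximations of size logarithmic in the accuracy [4, 17].

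On the negative side, much is known about semidefinite lifts, both exact [6, 18, 30] and approximate [21, 25, 26, 29]. These results do not carry over to the copositive cone, which is itself not semidefinitely representable from order five on [6]. Counting arguments for general cones appear in [12]. We know of no earlier lower bound, in terms of the accuracy, on the order of completely positive lifts of a fixed set.

Our contributions are the following.

- Theorem 3.1 inserts a sequence of Semi-Lagrangian bounds into the last inequality of (1). It needs only a nonempty bounded feasible set, and the bounds converge exponentially to $z_+^*$. For convex constraints with a fixed Slater margin, order $O((n+m)\log((n+1)/\varepsilon))$ gives gap $\varepsilon$ for all normalized objectives.
- Theorem 6.1 and Corollary 6.1 show that this is optimal up to a constant factor on an explicit convex family with $n=2m$, for large $m$ and polynomially small $\varepsilon$. The lower bound covers every completely positive lift that does not depend on the objective, with any number of equations and exponentially many inequalities.
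- Theorem 4.1, the main tool, approximates any copositive factorization of order $N$ by $2^{O(N)}$ semidefinite ones of the same order.

The upper bound assembles known devices: binary expansion, aggregation of integer equations [9], and a single penalized constraint [1, 7, 13]. Its new feature is the size, which does not grow with the number of products occurring in the constraints. The lower bound is the substantial part of the paper.

Section 2 recalls the bounds in (1) and defines lifts, and Section 3 treats the upper bound. Section 4 passes from copositive to semidefinite factorizations. Section 5 bounds the number of semidefinite blocks from below, and Section 6 combines the two steps.

### 1.2 Notation and terminology

We write $[m:n]=\{m,\dots,n\}$, and $\mathcal S^N$ for the symmetric matrices of order $N$ with $\langle U,V\rangle=\operatorname{tr}(UV)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and "psd" means positive-semidefinite. The completely positive cone is $\mathcal C_N=\operatorname{conv}\{aa^\top:a\in\mathbb R^N_+\}$. Its dual $\mathcal C_N^\star$ consists of the copositive matrices. A matrix $B$ is strictly copositive if $a^\top Ba>0$ for all nonzero $a\ge0$.

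For a quadratic function $q$ on $\mathbb R^n$, the Shor matrix $M(q)\in\mathcal S^{n+1}$ is defined by $q(x)=[1,x^\top]M(q)[1,x^\top]^\top$. Its rows are indexed by $[0:n]$, and $|q|$ denotes the largest modulus of its entries.

A *psd kernel of order $N$* is a function $\langle U(\xi),V(\omega)\rangle$ of two arguments, where $U(\xi),V(\omega)\in\mathcal S^N$ are psd. On infinite index sets the factors are assumed bounded and Borel.

Logarithms are natural unless a base is given. Relative entropy and mutual information are denoted by $\mathrm{KL}$ and $I$. The letter $C$ stands for absolute constants, which may change from line to line.

## 2 Semi-Lagrangian bounds and copositive lifts

### 2.1 The problem and its bounds

Given quadratic functions $q_0,\dots,q_m$ and $P=\{x\in\mathbb R^n_+:Ax=a\}$, consider

$$z_+^*:=\min\{q_0(x):x\in G\},\qquad G:=\{x\in P: q_i(x)\le0,\ i\in[1:m]\}. \tag{2}$$

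Throughout we assume

$$\emptyset\ne G\subseteq[0,1]^n\qquad\text{and}\qquad |q_i|\le1\ \text{ for } i\in[1:m]. \tag{3}$$

For a nonempty bounded feasible set this is a matter of scaling. The Semi-Lagrangian bound is

$$z^*_{\rm semi}:=\sup_{u\ge0,\,w}\ \inf_{x\ge0}\Big[q_0(x)+\sum_iu_iq_i(x)+2w^\top(a-Ax)\Big].$$

Dualizing $x\ge 0$ as well gives the Lagrangian bound $z^*_{LD,+}$. Further, $z^*_{CP}$ is the infimum of $\langle M(q_0),X\rangle$ over all $X\in\mathcal C_{n+1}$ with

$$X_{00}=1,\qquad A[X_{10},\dots,X_{n0}]^\top=a,\qquad \langle M(q_i),X\rangle\le0\ \ (i\in[1:m]),$$

and $z^*_{CD}$ is the value of its conic dual.

We use two results of [7]. The chain (1) is Theorem 4.1 there. By Theorem 4.3(a) there, $z^*_{CD}=z^*_{CP}$ whenever the Hessian of some $q_i$ is strictly copositive.

### 2.2 Lifts and their gap

A *lift of $G$ of type $(N,k)$* is a set

$$\mathcal R=\Phi\big(\mathcal L\cap(\mathcal C_N\times\mathbb R^k_+)\big)\subseteq\mathcal S^{n+1}$$

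which contains $[1,x^\top]^\top[1,x^\top]$ for all $x\in G$. Here $\mathcal L$ is an affine subspace and $\Phi$ is a linear map, both with arbitrary real coefficients. We call $N$ the order and $k$ the number of inequalities. Put

$$z_{\mathcal R}(q):=\inf_{X\in\mathcal R}\langle M(q),X\rangle,\qquad \operatorname{gap}(\mathcal R):=\sup_{|q|\le1}\Big[\min_{x\in G}q(x)-z_{\mathcal R}(q)\Big].$$

Suppose $G$ is described, as an affine image, by $N-1$ nonnegative variables, $k$ quadratic inequalities and any number of linear or quadratic equations. The completely positive relaxation of this description is a lift of type $(N,k)$. By weak duality, its Semi-Lagrangian bound is at most $z_{\mathcal R}(q)$. Lower bounds on $\operatorname{gap}(\mathcal R)$ thus apply to all such reformulations.

One lift has to serve all objectives. Otherwise the valid constraint $q_0(x)\ge z_+^*$ would close the gap trivially.

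### 2.3 From lifts to factorizations

The next lemma is a variant of the factorization theorems in [22, 31] which needs no strict feasibility.

**Lemma 2.1** *Let $\mathcal R$ be a lift of $G$ of type $(N,k)$. Consider finitely many points $x(\xi)\in G$ and finitely many quadratic functions $q_\omega$ with $z_{\mathcal R}(q_\omega)>-\gamma$. Then*

$$q_\omega(x(\xi))+\gamma=\langle U(\xi),V(\omega)\rangle+\sum_{j=0}^k\phi_j(\xi)\psi_j(\omega)$$

*with $U(\xi)\in\mathcal C_N$, $V(\omega)\in\mathcal C_N^\star$ and $\phi_j,\psi_j\ge0$.*

**Proof.** Let $\mathcal K=\mathcal C_N\times\mathbb R^k_+$. For $y\in\mathcal K$, let $\operatorname{tr}y$ be the trace of the matrix part plus the sum of the other coordinates. Choose preimages $y(\xi)\in\mathcal L\cap\mathcal K$ of the points, and a number $\tau>\max_\xi\operatorname{tr}y(\xi)$.

The set $\mathcal K_\tau=\{y\in\mathcal K:\operatorname{tr}y\le\tau\}$ is compact and convex. The affine function $\langle M(q_\omega),\Phi(\cdot)\rangle+\gamma$ has a positive minimum on $\mathcal K_\tau\cap\mathcal L$. Dualize the equations of $\mathcal L$ and apply the minimax theorem. This gives an affine function $g$ which agrees with the former on $\mathcal L$ and is nonnegative on $\mathcal K_\tau$.

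Write $g(y)=\ell(y)+g(0)(1-\operatorname{tr}y/\tau)$, where $\ell$ is linear and $g(0)\ge0$. Since $\ell=g$ where $\operatorname{tr}y=\tau$, we have $\ell\in\mathcal K^\star$. Now evaluate at $y(\xi)$. □

## 3 Closing the gap at an exponential rate

### 3.1 One additional constraint

Fix an integer $d\ge1$. Obtain $\widehat M_i$ by rounding the entries of $2^dM(q_i)$ towards zero. Consider $\zeta\in\mathbb Z^{n+1}$ with $\zeta_0=2^d$ and $\zeta_j\in[0:2^d-1]$ for $j\ge1$. If $\zeta_j\le2^dx_j\le\zeta_j+1$ for all $j\ge1$, a termwise comparison gives

$$|8^{-d}\zeta^\top\widehat M_i\zeta-q_i(x)|\le3(n+1)^22^{-d}. \tag{4}$$

Put $\beta=3(n+1)^24^d$, $d'=3d+2+\lceil2\log_2(n+1)\rceil$ and $\Theta=2^{d'+1}$. For $\sigma_i\in[0:2^{d'}-1]$, the integers $\zeta^\top\widehat M_i\zeta+\sigma_i-\beta$ have modulus less than $\Theta$. Hence they all vanish if and only if

$$\zeta^\top\widehat M\zeta+\sum_{i=1}^m\Theta^{i-1}(\sigma_i-\beta)=0,\qquad\text{where }\widehat M:=\sum_{i=1}^m\Theta^{i-1}\widehat M_i. \tag{5}$$

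Indeed, under (5) the first nonzero one would be divisible by $\Theta$. Note also that $|(\widehat M\zeta)_j|\le\Gamma:=(n+1)4^d\Theta^m$.

We linearize (5). Introduce the following nonnegative variables:

- $s^{00}_{jl},s^{01}_{jl},s^{10}_{jl},s^{11}_{jl}$ for $j\in[1:n]$ and $l\in[0:d-1]$;
- $b'_{il},\bar b'_{il}$ for $i\in[1:m]$ and $l\in[0:d'-1]$;
- $\rho_j,\bar\rho_j$ for $j\in[1:n]$.

Abbreviate

$$b_{jl}=s^{10}_{jl}+s^{11}_{jl},\quad \bar b_{jl}=s^{00}_{jl}+s^{01}_{jl},\quad \zeta_j=\sum_l2^lb_{jl},\quad \sigma_i=\sum_l2^lb'_{il},$$

and consider the linear system

$$\begin{gathered}
Ax=a,\qquad b_{jl}+\bar b_{jl}=b'_{il}+\bar b'_{il}=\rho_j+\bar\rho_j=1,\qquad 2^dx_j=\zeta_j+\rho_j,\\
s^{01}_{jl}+s^{11}_{jl}=\tfrac12+\tfrac1{2\Gamma}(\widehat M\zeta)_j,\\
2^d(\widehat M\zeta)_0+\Gamma\sum_{j,l}2^l(2s^{11}_{jl}-b_{jl})+\sum_i\Theta^{i-1}(\sigma_i-\beta)=0 .
\end{gathered}\tag{6}$$

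Let $v$ collect $x$ and the new variables, $n_d:=3n+4nd+2md'$ in total. Define $q_{m+1}(v)$ as the sum of the squared residuals of (6), plus $\sum b_{jl}\bar b_{jl}+\sum b'_{il}\bar b'_{il}$. For $\eta\ge0$ put

$$G(\eta):=\{x\in P\cap[0,1]^n:q_i(x)\le\eta,\ i\in[1:m]\},\qquad \eta_d:=6(n+1)^22^{-d}.$$

**Lemma 3.1** *The function $q_{m+1}$ is nonnegative on $\mathbb R_+^{n_d}$, and its Hessian is strictly copositive. Every $x\in G$ extends to a zero of $q_{m+1}$ in $\mathbb R^{n_d}_+$, and every such zero has $x\in G(\eta_d)$.*

**Proof.** Nonnegativity is clear. If the quadratic part of $q_{m+1}$ vanishes at $v\ge0$, then $v$ solves the homogeneous version of (6). Its first line forces $v=0$.

At a zero $v\geq 0$ of $q_{m+1}$, all $b_{jl}$ and $b'_{il}$ are binary. Distinguishing the two values of $b_{jl}$ shows that $\Gamma(2s^{11}_{jl}-b_{jl})=b_{jl}(\widehat M\zeta)_j$. So the last line of (6) is (5). Hence $\zeta^\top\widehat M_i\zeta\le\beta$ for all $i$, and (4) gives $x\in G(\eta_d)$.

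Conversely, given $x\in G$, choose $\zeta$ as in (4). Then $\sigma_i:=\beta-\zeta^\top\widehat M_i\zeta$ lies in $[0:2^{d'}-1]$. The binary digits of $\zeta_j$ and $\sigma_i$ determine the required nonnegative solution. □

### 3.2 The extended chain of bounds

By Lemma 3.1, problem (2) is equivalent to

$$\min\{q_0(x):v\in\mathbb R_+^{n_d},\ Ax=a,\ q_i\le0,\ i\in[1:m+1]\}, \tag{7}$$

whose constraints do not depend on $q_0$. We mark the bounds for (7) by an additional subscript $d$.

The Łojasiewicz inequality [5, Section 2.6] provides $\kappa\ge1$ and $\alpha\in(0,1]$, depending only on the constraints, such that

$$\operatorname{dist}_\infty(x,G)\le\kappa\eta^\alpha\qquad\text{for all }\eta\ge0,\ x\in G(\eta). \tag{8}$$

Suppose $q_1,\dots,q_m$ are convex and some $\hat x\in P$ has $q_i(\hat x)\le-s$ for all $i$, where $0<s\le1$. Then moving towards $\hat x$ shows that $\alpha=1$ and $\kappa=1/s$ will do.

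**Theorem 3.1** *Under (3), for every quadratic $q_0$ and every $d\ge1$,*

$$z^*_{LD,+}\le z^*_{\rm semi}=z^*_{CD}\le z^*_{CP}\le z^*_{{\rm semi},d}=z^*_{CD,d}=z^*_{CP,d}\le z^*_+ .$$

*Moreover, with $\kappa,\alpha$ as in (8),*

$$z^*_+-z^*_{{\rm semi},d}\le12\kappa(n+1)^4\,2^{-\alpha d}\,|q_0| .$$

*The underlying lift has type $(n_d+1,m+1)$, where $n_d=O((n+m)d+m\log(n+1))$.*

**Proof.** Lemma 3.1 and the two results quoted from [7], applied to (7), give $z^*_{{\rm semi},d}=z^*_{CD,d}=z^*_{CP,d}\le z^*_+$. The leading principal submatrix of a feasible matrix for (7) is feasible for the relaxation of (2). Thus $z^*_{CP}\le z^*_{CP,d}$.

Choose $t_0>0$ such that $q_0+t_0q_{m+1}$ is coercive on the orthant. For $t\ge t_0$, let $v_t$ minimize $q_0+tq_{m+1}$ there. Then

$$q_0(v_t)+tq_{m+1}(v_t)\le z^*_{{\rm semi},d}\le z_+^* .$$

So the $v_t$ are bounded, and $q_{m+1}(v_t)\to0$ as $t\to\infty$. By Lemma 3.1, a cluster point yields $x\in G(\eta_d)$ with $q_0(x)\le z^*_{{\rm semi},d}$. On the unit cube, $q_0$ is Lipschitz for the maximum norm with constant $2(n+1)^2|q_0|$. The estimate now follows from (8). □

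## 4 From copositive to semidefinite factorizations

### 4.1 A consequence of diagonal scaling

The entries of a completely positive factorization may spread over arbitrarily many orders of magnitude. The next lemma shows that $2^N$ reference vectors suffice to control them. These are the scaling vectors of Marshall and Olkin [27].

**Lemma 4.1** *Let $B\in\mathcal S^N$ be strictly copositive and $0<\delta<1$. There are vectors $v_S\ge0$ with support $S$, one for each nonempty $S\subseteq[1:N]$, with the following property. Every $a\ge0$ with $a^\top Ba=1$ satisfies*

$$aa^\top+E=bb^\top+\sum_{S,S'}\gamma_{SS'}(v_S+v_{S'})(v_S+v_{S'})^\top ,$$

*where $\gamma_{SS'}\ge0$, $E\in\mathcal C_N$, $\langle B,E\rangle\le N^3\delta$, and either $b=0$ or $\delta v_S\le b\le\delta^{-1}v_S$ for some $S$.*

**Proof.** Let $v_S$ maximize $\sum_{i\in S}\log v_i-\frac12v^\top Bv$ among the nonnegative vectors with support $S$. A maximizer exists by strict copositivity, and it satisfies $(Bv_S)_i=1/(v_S)_i$ for $i\in S$. Therefore

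$$v_S^\top Bb=\sum_{i\in S}\frac{b_i}{(v_S)_i}\qquad\text{whenever }\operatorname{supp}b\subseteq S. \tag{9}$$

Put $a_1=a$. While $a_j\neq0$, let $v_j:=v_{\operatorname{supp}a_j}$, and let $\lambda_j>0$ be the largest number such that $a_{j+1}:=a_j-\lambda_jv_j\ge0$. The supports decrease strictly, so there are at most $N$ steps, and $a_j=\sum_{l\ge j}\lambda_lv_l$.

By (9), all $v_j^\top Bv_l$ are nonnegative and $1\le v_j^\top Bv_j\le N$. Expanding $a^\top Ba=1$ gives

$$\lambda_j\le1\qquad\text{and}\qquad\lambda_j\,v_j^\top Ba_j\le1 .$$

Let $p$ be the first index with $\lambda_p\ge\delta$, and put $b=a_p$. Then $b\ge\delta v_p$, while (9) and the last inequality give $b\le\delta^{-1}v_p$. If there is no such index, put $p=\infty$ and $b=0$. In both cases,

$$aa^\top=bb^\top+\sum_{j<p}\lambda_j^2v_jv_j^\top+\sum_{j<p,\ l>j}\lambda_j\lambda_l(v_jv_l^\top+v_lv_j^\top).$$

Adding $E:=\sum_{j<p,\,l>j}\lambda_j\lambda_l(v_jv_j^\top+v_lv_l^\top)$ completes the squares. This sum has at most $N^2/2$ terms, each contributing at most $2N\delta$ to $\langle B,E\rangle$. □

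### 4.2 Splitting a copositive factorization

A copositive matrix with a strictly positive zero is psd [16]. We combine a quantitative form of this fact with Lemma 4.1.

**Theorem 4.1** *Let $f(\xi,\omega)=\langle U(\xi),V(\omega)\rangle\le1$ on finite index sets, with $U(\xi)\in\mathcal C_N$ and $V(\omega)\in\mathcal C_N^\star$. Let $0<\delta<1$, and let $Q$ be a positive integer. Then there is a sum $\tilde f$ of at most $(Q+5)^N$ psd kernels of order at most $N$ such that*

$$f\le\tilde f\le(1+N\delta^{-4/Q})(f+2N^5\delta).$$

**Proof.** Among the $V(\omega)$, choose a basis $V_1,\dots,V_p$ of their span with maximal volume; here $p\le N^2$. By Cramer's rule, every $V(\omega)$ has coefficients of modulus at most one in this basis.

Put $B=\sum_iV_i+\tau I$, with $\tau>0$ so small that $\tau\operatorname{tr}U(\xi)\le1$ for all $\xi$. Then $B$ is strictly copositive, all $B-V(\omega)$ are copositive, and $\langle U(\xi),B\rangle\le2N^2$. So $U(\xi)$ is a nonnegative combination, of total weight at most $2N^2$, of matrices $aa^\top$ with $a\ge0$ and $a^\top Ba=1$. Apply Lemma 4.1 to each of them.

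Let $K=\delta^{-2/Q}$, and cut $[\delta,\delta^{-1}]$ into $Q$ intervals of ratio $K$. Every nonzero $b$ from Lemma 4.1 then lies in one of at most $(Q+1)^N$ fixed boxes $\{b:w\le b\le Kw\}$, $w\ge0$. Sorting by boxes gives

$$U(\xi)+E(\xi)=\sum_wU_w(\xi)+\sum_{S,S'}\gamma_{SS'}(\xi)(v_S+v_{S'})(v_S+v_{S'})^\top. \tag{10}$$

Here $U_w(\xi)$ is a nonnegative combination of matrices $bb^\top$ with $b$ in the box of $w$, and

$$0\le\langle E(\xi),V(\omega)\rangle\le\langle E(\xi),B\rangle\le2N^5\delta .$$

Fix $w$, with support $S$, and fix $V=V(\omega)$. Let $b_0$ minimize $b^\top Vb$ over the box, with value $\theta\ge0$. If $h$ is supported in $S$ and $\sum_{i\in S}h_i^2/w_i^2=1$, then $b_0\pm h\ge0$. Averaging the two resulting copositivity inequalities gives $\theta+h^\top Vh\ge0$. Hence

$$V_w(\omega):=V_{SS}+\theta\operatorname{Diag}(w_i^{-2})_{i\in S},$$

padded with zeros, is psd. For every $b$ in the box,

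$$b^\top Vb\le b^\top V_w(\omega)b\le(1+NK^2)\,b^\top Vb .$$

Pair (10) with $V(\omega)$, and replace $V(\omega)$ by $V_w(\omega)$ in the term belonging to $w$. The result $\tilde f$ obeys the stated bounds. The terms indexed by $(S,S')$ are psd kernels of order one, so there are at most $(Q+1)^N+4^N\le(Q+5)^N$ kernels. □

## 5 How many semidefinite blocks are needed?

### 5.1 A kernel built from the Horn form

The Horn form

$$H(u_0,\dots,u_4)=\Big(\sum_au_a\Big)^2-4\sum_{a\bmod5}u_au_{a+1}$$

is nonnegative on $\mathbb R^5_+$ [23]. Let $\mathbb S$ be the unit sphere in $\mathbb R^{200}$, and put

$$\Xi=\mathbb S^4,\qquad\Omega=\mathbb S^4\times[-\tfrac14,\tfrac14]^4 ,$$

both with the uniform probability measure. For $\xi\in\Xi$ and $\omega=(l,c)\in\Omega$, let $t_a(\xi,\omega)=l_a^\top\xi_a-c_a$, $a\in[1:4]$.

From now on $D$ is an integer exceeding a sufficiently large absolute constant $D_0$. On $\Xi^\nu\times\Omega^\nu$ define

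$$h_\nu(\xi,\omega):=H\Big(D^{-44},\ \sum_{i=1}^\nu t_1(\xi^i,\omega^i)^2,\ \dots,\ \sum_{i=1}^\nu t_4(\xi^i,\omega^i)^2\Big). \tag{11}$$

For $t\in[-\frac14,\frac14]^4$, define a law $\mu_t$ on $\Xi\times\Omega$ as follows. Draw $\omega$ uniformly. Then draw the $\xi_a$ independently and uniformly subject to $t_a(\xi,\omega)=t_a$. Both marginals of $\mu_t$ are uniform, and we denote their product by $\mu_\otimes$.

For any object $\Psi$ depending on $t$, and $u\in\mathbb R_+^4$, let $\Psi[u]$ be its average over the points $t=D^{-22}(\pm\sqrt{u_1},\dots,\pm\sqrt{u_4})$. We need five choices of $u$:

$$u^1=(1,0,0,0),\quad u^2=(2,1,0,0),\quad u^3=(0,0,0,1),\quad u^4=(0,0,1,2),\quad u^5=(0,D^2,D^2,0).$$

If $\Psi$ is a polynomial of degree at most two, then $\Psi[u]$ is affine in $u$. This implies

$$(2+D^{-2})\Psi(0)=2\Psi[u^1]-\Psi[u^2]+2\Psi[u^3]-\Psi[u^4]+D^{-2}\Psi[u^5]. \tag{12}$$

On the other hand, $H(1,u^i)=0$ for $i\le4$, and $H(1,u^5)=1+4D^2$. So the measure

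$$\lambda:=\sum_{i=1}^4\mu[u^i]+D^{-4}\mu[u^5]+D^{-90}\mu_\otimes$$

satisfies

$$\int(h_1+D^{-90})\,d\lambda\le CD^{-90},\qquad\text{whereas } h_1=D^{-88}\quad\mu_0\text{-almost surely}. \tag{13}$$

### 5.2 Two effects of averaging over sections

Averages over sections of a sphere were used for communication lower bounds in [24]. We need the following two properties.

**Lemma 5.1** *Let $U:\Xi\to\mathcal S^N$ be Borel with $\|U\|_F\le1$. For $c\in[-\frac12,\frac12]^4$, let $\bar U(l,c)$ be the average of $U$ over $\{\xi:l_a^\top\xi_a=c_a\text{ for all }a\}$. There is a symmetric matrix polynomial $T_0(l,c)$, of degree at most $4D$ in $c$, such that for every such $c$*

$$\int\|\bar U(l,c)-T_0(l,c)\|_F^2\,dl\le CD^{-190}.$$

**Proof.** On one sphere, the averaging operator multiplies spherical harmonics of degree $j$ by the normalized Gegenbauer polynomial

$$p_j(c)=\mathbb E\big(c+\mathrm i\sqrt{1-c^2}\,s\big)^j ,$$

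where $s$ has density proportional to $(1-s^2)^{98}$ on $[-1,1]$. These are the formulas of Funk–Hecke and Laplace [2, Chapter 2]. Thus $|p_j|\le1$, and for $|c|\le\frac12$ and $j\ge1$,

$$|p_j(c)|\le\mathbb E\,e^{-3j(1-s^2)/8}\le Cj^{-95}\,\mathbb E(1-s^2)^{-95}\le Cj^{-95}.$$

Expand $U$ into products of spherical harmonics. Let $T_0$ collect the averages of the terms whose four degrees are all at most $D$, and apply Parseval's identity. □

**Lemma 5.2** *Let $(X,Y)$ have law $\mu_0$, and let $\Pi$ be any jointly distributed random variable with finitely many values. Then*

$$I(\Pi;X,Y)\le4\big[I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\big]+C .$$

**Proof.** For a law $\rho$ on $\Xi\times\Omega$, let $\rho'$ be the law of two copies $(\xi,\xi')$ drawn independently given $\omega$.

We first bound the density $g$ of $\mu_0'$ with respect to the uniform measure on $\Xi^2$. Given $\omega$, we have $\sigma_a:=\xi_a^\top\xi'_a=c_a^2+(1-c_a^2)s$, with $s$ as in the previous proof. Moreover $1-\sigma_a^2\ge(1-c_a^2)^2(1-s^2)$. So the density of $\sigma_a$ is at most $C(1-\sigma_a^2)^{98}$. Under the uniform measure it is proportional to $(1-\sigma_a^2)^{98.5}$. By rotation invariance, $g\le C\prod_a(1-\sigma_a^2)^{-1/2}$, and hence $\int g^3\le C$.

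Now let $\rho$ be the law of $(X,Y)$ given a value of $\Pi$. Put $K=\mathrm{KL}(\rho\|\mu_0)<\infty$, and let $K_\Xi,K_\Omega$ be the relative entropies of its marginals with respect to the uniform measures. The chain rule and data processing give $\mathrm{KL}(\rho'\|\mu_0')\le2K-K_\Omega$.

The variational formula for relative entropy gives $2\int\log g\,d\rho'\le\mathrm{KL}(\rho'\|\mu_0')+\log\int g^3$. Together with superadditivity relative to a product measure, this yields

$$2K_\Xi\le\mathrm{KL}(\rho'\|\text{uniform})=\mathrm{KL}(\rho'\|\mu_0')+\int\log g\,d\rho'\le\tfrac32(2K-K_\Omega)+C .$$

With $J=(K-K_\Xi)+(K-K_\Omega)$, this says $K_\Xi\le3J+C$. Therefore $K\le K_\Xi+J\le4J+C$. Average over the values of $\Pi$. □

### 5.3 A single factor

The obstructions to exact semidefinite lifts in [18, 30] rest on the smoothness of semialgebraic square roots at generic points. The next proof makes this idea quantitative for arbitrary Borel factors.

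We use Newman's theorem [28]: for $D\ge5$, a real rational function of degree at most $D$ approximates $|x|$ on $[-1,1]$ within $3e^{-\sqrt D}$. Its even part gives a rational function $\chi$ of degree at most $D$ with $|\chi(s)-\sqrt s|\le3e^{-\sqrt D}$ on $[0,1]$.

**Lemma 5.3** *For every psd kernel $f$ of order at most $D$ on $\Xi\times\Omega$, there is a Borel set $\mathcal O$ with*

$$\mu_0(\mathcal O)\ge1-C/D\qquad\text{and}\qquad\int_{\mathcal O}f\,d\mu_0\le C\int f\,d\lambda .$$

**Proof.** *Normalization.* Write $f=\langle U,V\rangle$ and $\widehat U=\int U\,d\xi$. Almost every $U(\xi)$ has its range in that of $\widehat U$. For such $\xi$ we have $f=\langle U',V'\rangle$, where

$$U'=\widehat U^{-1/2}U\widehat U^{-1/2},\qquad V'=\widehat U^{1/2}V\widehat U^{1/2},$$

and the inverse is taken on the range. Note that $\int\operatorname{tr}U'\,d\xi\le D$ and $\int\operatorname{tr}V'\,d\omega=\int f\,d\mu_\otimes$.

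Let $\Xi'$ be the set of those $\xi$ for which also $\operatorname{tr}U'(\xi)\le D^2$. It has measure at least $1-1/D$. Put $U_0=U'\mathbf 1_{\Xi'}/(2D^2)$, so that $\operatorname{tr}U_0\le\frac12$, and define

$$f_\omega(t):=\langle\bar U_0(l,c+t),V'(\omega)\rangle .$$

For Borel sets $\Omega'\subseteq\Omega$,

$$2D^2\int_{\Omega'}f_\omega(t)\,d\omega=\int_{\Xi'\times\Omega'}f\,d\mu_t. \tag{14}$$

*An approximate square root.* Let $\mathcal T$ consist of $0$ and the at most sixteen points $t$ occurring in (12). Put $\eta=D^{-92}$ and $T=T_0+2\eta I$, where $T_0$ approximates $\bar U_0$ as in Lemma 5.1. By Markov's inequality, all $\omega$ outside a set of measure $CD^{-190}\eta^{-2}\le C/D$ satisfy

$$0\prec T\prec I\quad\text{and}\quad\|T-\bar U_0\|\le3\eta\qquad\text{at }(l,c+t)\text{ for all }t\in\mathcal T. \tag{15}$$

On the open set where $0\prec T\prec I$, the matrix $W:=\chi(T)$ is smooth, with $\|W\|\le2$ and $\|W^2-T\|\le3\eta$.

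*Smoothness at most points.* Fix $l$ and a direction $e=t/\|t\|_2$ with $t\in\mathcal T\setminus\{0\}$. Consider a line in $c$-space with direction $e$ which meets this open set. On the line, $\det T$ and $\det(I-T)$ are nonzero polynomials of degree at most $4D^2$. By Cramer's rule, each entry of $W$ is given by a rational function of degree at most $4D^3$.

Call a point of the line *critical* if it is a zero of one of these determinants, or of the fourth derivative of one of these rational functions. Derivatives that vanish identically are ignored. There are at most $CD^5$ critical points on the line.

Put $\tau=D^{-6}$. Let $\Omega'$ consist of those $\omega$ satisfying (15) for which, in each of these directions, no critical point lies within distance $4\tau$ of $c$. The last condition is semialgebraic. By Fubini's theorem, $\Omega'$ has measure at least $1-C/D$.

Let $\omega\in\Omega'$, and let $g(s)$ be an entry of $W(l,c+se)$. On $[-4\tau,4\tau]$ the function $g$ is defined, $|g|\le2$, and $g'''$ is monotone. Third differences with step $\tau$ provide a point in $[\tau,4\tau]$ and a point in $[-4\tau,-\tau]$ where $|g'''|\le16\tau^{-3}$. By monotonicity, this bound holds on all of $[-\tau,\tau]$.

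Consequently, for $t\in\mathcal T$, the matrix $W(l,c+t)$ differs from its second-order Taylor polynomial at $t=0$ by at most $CD^{19}\|t\|_2^3$ in norm.

*Conclusion.* The points belonging to $u^1,\dots,u^4$ have norm at most $2D^{-22}$. Those belonging to $u^5$ have norm at most $2D^{-21}$. So $\Psi(t)=W(l,c+t)$ satisfies (12) up to an error of norm at most $CD^{-46}$.

Multiply this relation by $V'(\omega)^{1/2}$ and take squared Frobenius norms. By (15),

$$\big|\,\|V'(\omega)^{1/2}W(l,c+t)\|_F^2-f_\omega(t)\big|\le6\eta\operatorname{tr}V'(\omega)\qquad(t\in\mathcal T).$$

We obtain

$$f_\omega(0)\le C\Big(\sum_{i=1}^4f_\omega[u^i]+D^{-4}f_\omega[u^5]+D^{-92}\operatorname{tr}V'(\omega)\Big).$$

Integrate over $\Omega'$ and use (14). The claim follows with $\mathcal O=\Xi'\times\Omega'$. □

### 5.4 Many factors

Fawzi and Parrilo [19] bounded the number of psd blocks of fixed order for the cut polytope. Here the order may be as large as $D$. We follow the information-theoretic approach to extended formulations [10, 11], with the conditioning introduced in [3].

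**Theorem 5.1** *Let $D\ge D_0$ and $\nu\ge1$. Suppose that psd kernels $f_1,\dots,f_r$ of order at most $D$ satisfy*

$$h_\nu\le\sum_{\pi=1}^rf_\pi\le D\,(h_\nu+D^{-90})\qquad\text{on }\Xi^\nu\times\Omega^\nu .$$

*Then $\log r\ge\frac{\nu}{20}\log D$.*

**Proof.** Let $(X_i,Y_i)$, $i\in[1:\nu]$, be independent with law $\mu_0$. Then $h_\nu(X,Y)=D^{-88}$ almost surely. Given $(X,Y)$, choose $\Pi=\pi$ with probability proportional to $f_\pi(X,Y)$. This probability is at most $D^{88}f_\pi(X,Y)$.

Put $Z_i=(X_{<i},Y_{>i})$. Independence of the pairs gives

$$I(\Pi;X_i\mid Y_i,Z_i)\le I(\Pi;X_i\mid X_{<i},Y),\qquad I(\Pi;Y_i\mid X_i,Z_i)\le I(\Pi;Y_i\mid Y_{>i},X).$$

By the chain rule, the right-hand sides sum over $i$ to $I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\le2\log r$. So we can fix an index $i$ and condition on a value of $Z_i$ such that

$$I(\Pi;X_i\mid Y_i)+I(\Pi;Y_i\mid X_i)\le\frac2\nu\log r .$$

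This conditioning stays in force for the rest of the proof. The pair $(X_i,Y_i)$ still has law $\mu_0$, so Lemma 5.2 yields

$$I(\Pi;X_i,Y_i)\le\frac8\nu\log r+C. \tag{16}$$

The remaining rows $X_{-i}$ and the remaining columns $Y_{-i}$ are now independent of each other and of $(X_i,Y_i)$. Therefore

$$\bar f_\pi(\xi,\omega):=\mathbb E\,f_\pi\big((\xi,X_{-i}),(\omega,Y_{-i})\big)$$

is a psd kernel of order at most $D$ on $\Xi\times\Omega$. Since $t(X_j,Y_j)=0$ for $j\neq i$, we have $\sum_\pi\bar f_\pi\le D(h_1+D^{-90})$ everywhere. Also $\Pr(\Pi=\pi\mid X_i,Y_i)\le D^{88}\bar f_\pi(X_i,Y_i)$.

Let $\mathcal O_\pi$ be the set which Lemma 5.3 provides for $\bar f_\pi$. By (13),

$$\Pr\big((X_i,Y_i)\in\mathcal O_\Pi\big)\le D^{88}\sum_\pi\int_{\mathcal O_\pi}\bar f_\pi\,d\mu_0\le CD^{89}\int(h_1+D^{-90})\,d\lambda\le\frac CD\le\frac12 .$$

Thus the event $(X_i,Y_i)\notin\mathcal O_\Pi$ has probability at least $\frac12$. If $\Pi$ were independent of $(X_i,Y_i)$, it would have probability at most $C/D$. Data processing gives

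$$I(\Pi;X_i,Y_i)\ge\tfrac12\log(D/C)-\log2 .$$

With (16) we get $\log r\ge\nu(\frac1{16}\log D-C)$, which proves the claim once $D_0$ is large. □

## 6 The exponential rate cannot be improved

### 6.1 A lower bound for all lifts

Consider the product of $m$ parabolic segments,

$$G_m:=\{x\in\mathbb R^{2m}_+:\ x_j^2-x_j+x_{m+j}\le0,\ j\in[1:m]\}.$$

Its constraints are convex and satisfy (3). They have a Slater point with margin $\frac14$.

**Theorem 6.1** *There are absolute constants $m_0$ and $C_0$ such that, for $m\ge m_0$, every lift $\mathcal R$ of $G_m$ of type $(N,k)$ satisfies*

$$\operatorname{gap}(\mathcal R)\ \ge\ m^{-C_0}\exp\Big(-C_0\,\frac{N+\log(k+1)}{m}\Big).$$

**Proof.** Put $m_0=4\cdot20100$ and $\nu=\lfloor m/m_0\rfloor$. We claim that for every integer $D\ge\max\{D_0,m,N^2\}$,

$$\operatorname{gap}(\mathcal R)\le D^{-200}\quad\Longrightarrow\quad 7N+\log(k+1)\ge\frac\nu{20}\log D. \tag{17}$$

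*Points.* Reserve disjoint groups of $20100$ indices $j\in[1:m]$, one group for each $(i,a)\in[1:\nu]\times[1:4]$. Within a group, label the indices by the pairs $p\le p'$ in $[1:200]$. Write $y_{pp'}=x_j$ and $s_{pp'}=x_j-x_{m+j}$. Feasibility means $y_{pp'}^2\le s_{pp'}\le y_{pp'}$.

For $w\in[-1,1]^{200}$, let $\iota(w)$ be the feasible assignment

$$y_{pp'}=\tfrac14(2+w_p+w_{p'}),\qquad s_{pp'}=y_{pp'}^2 .$$

Then $w_p=2y_{pp}-1$ and $(w_p+w_{p'})^2=16(s_{pp'}-y_{pp'})+4$. Hence for $l\in\mathbb S$ and $|c|\le\frac14$ there is an affine function $\Lambda_{l,c}$, with coefficients bounded by $C$, such that

$$\Lambda_{l,c}(\iota(w))=(l^\top w-c)^2\qquad\text{for all }w\in[-1,1]^{200}.$$

For $\xi\in\Xi^\nu$, define $x(\xi)\in G_m$ by assigning $\iota(\xi^i_a)$ to group $(i,a)$, and zero to all unused variables.

*Objectives.* For $\omega\in\Omega^\nu$, let $u_a(x)$ be the sum over $i$ of $\Lambda_{l^i_a,c^i_a}$, evaluated on group $(i,a)$. In each group put $e_{pp'}=y_{pp'}-\frac12(y_{pp}+y_{p'p'})$.

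Let $x\in G_m$. Comparing each group with $\iota(w)$ for $w_p=2y_{pp}-1$, we see that $u(x)$ lies within distance $C\Delta(x)$ of a nonnegative vector. Here

$$\Delta(x):=\sum\big(|e_{pp'}|+s_{pp'}-y_{pp'}^2\big),$$

summed over all groups and pairs. Both vectors have norm at most $C\nu$. Since $H\ge0$ on the orthant, $H(D^{-44},u(x))\ge-C_1\nu\Delta(x)$ for an absolute constant $C_1$. Define

$$q_\omega(x):=H(D^{-44},u(x))+C_1\nu\sum\big(D^{100}e_{pp'}^2+s_{pp'}-y_{pp'}^2\big).$$

This function is quadratic. Using $|e|\le D^{-100}+D^{100}e^2$, we find

$$q_\omega\ge-C\nu^2D^{-100}\ \text{ on }G_m,\qquad|q_\omega|\le C\nu^2D^{100},\qquad q_\omega(x(\xi))=h_\nu(\xi,\omega).$$

If $\operatorname{gap}(\mathcal R)\le D^{-200}$, it follows that $z_{\mathcal R}(q_\omega)\ge-C\nu^2D^{-100}>-D^{-95}$.

*Factorization.* By uniform continuity, there are Borel maps $\xi\mapsto\xi^\circ$ and $\omega\mapsto\omega^\circ$ with finite ranges which change $h_\nu$ by at most $D^{-95}$. Apply Lemma 2.1 on these ranges with $\gamma=D^{-95}$. We get

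$$h_\nu(\xi,\omega)\le\langle U(\xi^\circ),V(\omega^\circ)\rangle+\sum_{j=0}^k\phi_j(\xi^\circ)\psi_j(\omega^\circ)\le h_\nu(\xi,\omega)+2D^{-95}.$$

In particular $\langle U,V\rangle\le C\nu^2\le D^3$.

Apply Theorem 4.1 to $D^{-3}\langle U,V\rangle$ with $\delta=D^{-100}$ and $Q=1000$. As $N\le\sqrt D$, we have $1+N\delta^{-4/Q}\le D$ and $2N^5\delta D^3\le2D^{-94}$. Rescale, and add the $k+1$ kernels $\phi_j\psi_j$ of order one. The resulting kernels satisfy the hypothesis of Theorem 5.1, and their number is at most

$$1005^N+k+1\le e^{7N}(k+1).$$

This proves (17).

Finally, let $D$ be the least integer exceeding $D_0$, $m$, $N^2$ and $\exp\big(20(7N+\log(k+1))/\nu\big)$. By (17), $\operatorname{gap}(\mathcal R)>D^{-200}$. Since $\nu\ge m/(2m_0)$ and $N\le me^{N/m}$, we have $D\le m^C\exp\big(C(N+\log(k+1))/m\big)$, and the theorem follows. □

### 6.2 The optimal order

**Corollary 6.1** *Let $m\ge m_0$ and $0<\varepsilon\le m^{-2C_0}$. Among all lifts of $G_m$ with gap at most $\varepsilon$ and with $k+1\le\varepsilon^{-m/(4C_0)}$, the least order is*

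$$\Theta\big(m\log(1/\varepsilon)\big),$$

*with absolute implied constants. This order is achieved, up to a constant factor, by the Semi-Lagrangian dual of (7), which has $m+1$ inequalities.*

**Proof.** Theorem 6.1 gives $N+\log(k+1)\ge\frac m{2C_0}\log(1/\varepsilon)$. Hence $N\ge\frac m{4C_0}\log(1/\varepsilon)$.

Conversely, apply Theorem 3.1 with $n=2m$, $\alpha=1$, $\kappa=4$ and $d=\lceil\log_2(48(2m+1)^4/\varepsilon)\rceil$. The order is $O(m\log(1/\varepsilon))$. The number of inequalities is admissible, because $m+2\le m^{m/2}\le\varepsilon^{-m/(4C_0)}$. □

## 7 Conclusion and outlook

For bounded feasible sets, the gap left in (1) can be closed at an exponential rate by Semi-Lagrangian duals over the standard copositive cone. On $G_m$, for large $m$ and small $\varepsilon$, no other completely positive lift improves the required order by more than a constant factor. This remains true when exponentially many valid inequalities are added, within the limit stated in Corollary 6.1.

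These statements concern the size of formulations and not the time needed to solve them. Copositivity remains hard to test, and (6) has integer data with $O(m(d+\log(n+1)))$ digits. The constants $m_0$ and $C_0$ are large, and we have not tried to reduce them.

The following questions remain open:

- Our upper and lower bounds match when $m$ is proportional to $n$. What is the optimal order when $m$ is much smaller or much larger than $n$?
- Can the factor $1/\alpha$, which Theorem 3.1 incurs in the order for degenerate constraints, be avoided?
- What is the least number of convex quadratic constraints for which logarithmic growth of the order in $1/\varepsilon$ is necessary?

## References

[1] N. Arima, S. Kim, and M. Kojima. Simplified copositive and Lagrangian relaxations for linearly constrained quadratic optimization problems in continuous and binary variables. *Pacific J. Optim.*, 10:437–451, 2014.

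[2] K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction.* Springer, 2012.

[3] B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *SIAM J. Comput.*, 42:1327–1363, 2013.

[4] B. Beach, R. Hildebrand, and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. arXiv:2011.08823.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

[6] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

[7] I. M. Bomze. Copositive relaxation beats Lagrangian dual bounds in quadratically and linearly constrained quadratic optimization problems. *SIAM J. Optim.*, 25:1249–1275, 2015.

[8] I. M. Bomze, V. Jeyakumar, and G. Li. Extended trust-region problems with one or two balls: exact copositive and Lagrangian relaxations. arXiv:1702.08113.

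[9] G. H. Bradley. Transformation of integer programs to knapsack problems. *Discrete Math.*, 1:29–45, 1971.

[10] G. Braun and S. Pokutta. Common information and unique disjointness. In *Proc. FOCS*, 2013.

[11] M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *Proc. STOC*, 2013.

[12] A. Brown, K. Pashkovich, and L. Tunçel. Normalizations of factorizations over convex cones and their effects on extension complexity. arXiv:2501.03025.

[13] S. Burer. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Program.*, 120:479–495, 2009.

[14] S. Burer and H. Dong. Representing quadratically constrained quadratic programs as generalized copositive programs. *Oper. Res. Lett.*, 40:203–206, 2012.

[15] N. H. Chieu, V. Jeyakumar, and G. Li. Convexifiability of continuous and discrete nonnegative quadratic programs for gap-free duality. arXiv:1707.09486.

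[16] P. H. Diananda. On non-negative forms in real variables some or all of which are non-negative. *Proc. Cambridge Philos. Soc.*, 58:17–25, 1962.

[17] H. Dong and Y. Luo. Compact disjunctive approximations to nonconvex quadratically constrained programs. arXiv:1811.08122.

[18] H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. arXiv:1905.02575.

[19] H. Fawzi and P. A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571.

[20] S. Fiorini, S. Massar, M. K. Patra, and H. R. Tiwary. Generalised probabilistic theories and conic extensions of polytopes. arXiv:1310.4125.

[21] S. Gharibian, C. Hecht, and D. Rudolph. Semidefinite extension complexity of the separable set, with applications to approximate disentanglers. arXiv:2609.09033.

[22] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38:248–264, 2013.

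[23] M. Hall and M. Newman. Copositive and completely positive quadratic forms. *Proc. Cambridge Philos. Soc.*, 59:329–339, 1963.

[24] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. In *Proc. STOC*, 2011.

[25] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

[26] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proc. STOC*, 2015.

[27] A. W. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. *Numer. Math.*, 12:83–90, 1968.

[28] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

[29] N. Pelleriti and S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

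[30] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2:26–44, 2018.

[31] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43:441–466, 1991.
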